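# Privacy Amplification by Iteration for Non-convex Polyak-Łojasiewicz Losses with Lipschitz Hessians

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the privacy of noisy SGD on a nonconvex problem when only the last iterate is released. For strongly convex losses, the privacy loss stops growing with the number of iterations. The Polyak-Łojasiewicz (PL) condition is the usual substitute for strong convexity in utility bounds. Its privacy analyses, however, rely on composition, which charges for every iteration.

We prove privacy amplification under the PL condition. We assume smooth losses with bounded gradient sensitivity, such that the empirical risk of every dataset is PL and has a Lipschitz Hessian. The minimizers may form a curved, unbounded manifold. Take $n$ samples, dimension $d$, full batches and a noise level in an explicit range. Then the squared Gaussian privacy parameter is at most a constant times the strongly convex value plus $\tilde O(\tau d/n^2)$, where $\tau$ is proportional to the sum of the step-sizes. The second term does not depend on the noise level. Sufficiently large mini-batches of size $B$ add an $\tilde O(1/B)$ fraction of the composition bound.

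With full batches and a constant step-size, the strongly convex excess risk is therefore retained under $(\epsilon,\delta)$-differential privacy until $\tau$ reaches order $n^2\epsilon^2/d$, up to logarithms. We prove a matching lower bound when $d$ exceeds $\tau$ by a logarithmic factor. For $d=\tilde\Omega(n\epsilon)$, it shows that the worst-case risk jumps to a constant just beyond this training time.

## 1 Introduction

A learner wants to minimize a population risk $F_{\mathbb E}(w)=\mathbb E_z f(w,z)$ over $w\in\mathbb R^d$, where $f$ may be nonconvex in $w$. It holds a dataset $S=(z_1,\dots,z_n)$ and works with the empirical risk $F_S(w)=\frac1n\sum_i f(w,z_i)$. To obtain differential privacy (DP), DP-SGD [Abadi *et al.*, 2016] adds noise $\mathcal N(0,\sigma^2I)$ to each of its $T$ gradients.

The standard analysis pays for publishing all $T$ iterates, although often only the final model is published. We measure the privacy of that model by Gaussian DP [Dong *et al.*, 2022] with an additive slack.

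**Definition 1.1. (Last-iterate privacy)** Let $\Phi$ be the standard normal distribution function. An algorithm $\mathcal A$ that outputs its last iterate is $(\gamma,\delta)$-GDP if, for all datasets $S,S'$ differing in one sample and all events $O$,
$$\mathbb P[\mathcal A(S)\in O]\le\Phi\big(\Phi^{-1}(\mathbb P[\mathcal A(S')\in O])+\gamma\big)+\delta.\tag{1}$$

For full batches and gradient sensitivity $L$, there are two benchmarks:
$$\gamma_{\rm comp}^2=\frac{L^2}{n^2\sigma^2}\,T,\qquad \gamma_{\rm sc}^2=\frac{L^2}{n^2\sigma^2}\cdot\frac{2-\eta\mu}{\eta\mu}.\tag{2}$$
The first holds for all losses by composition. The second holds for every $T$ when the losses are $\mu$-strongly convex and $\beta$-smooth and the step-size is $\eta\le1/\beta$ [Bok *et al.*, 2024]. We ask where the well-conditioned nonconvex problems studied by [Zhang *et al.*, 2021] fall between the two.

### 1.1 Related Works and Gaps

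**Existing Last-Iterate Privacy for Convex Loss**

C-1) [Feldman *et al.*, 2018] introduces privacy amplification by iteration for one pass over smooth convex losses. C-2) [Chourasia *et al.*, 2021; Ye and Shokri, 2022] obtain bounds independent of $T$ for strongly convex losses, and [Altschuler and Talwar, 2022] does so for convex losses on a bounded domain. C-3) [Bok *et al.*, 2024] finds the exact full-batch guarantee for strongly convex losses, whose limit is $\gamma_{\rm sc}$.

**Existing Privacy Results for Nonconvex Loss**

N-1) [Asoodeh and Diaz, 2023; Chien and Li, 2025] obtain convergent bounds by projecting onto a bounded domain. These bounds depend on its diameter and do not recover $\gamma_{\rm sc}$. N-2) For unrestricted nonconvex losses, [Annamalai, 2024] builds an example whose last iterate leaks as much as composition allows; see also the audits of [Cebere *et al.*, 2024]. N-3) Under the PL condition, [Wang *et al.*, 2017] obtains excess empirical risk $\tilde O(d/(n^2\epsilon^2))$. With one-point weak quasi-convexity added, [Zhang *et al.*, 2021] analyzes stagewise DP-SGD and bounds its population risk. [Menart *et al.*, 2024; Lowy *et al.*, 2024] treat the wider Kurdyka-Łojasiewicz class. The works in N-3 all compose privacy over the iterations.

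**Gaps**

The first gap separates utility from privacy. PL losses enjoy the strongly convex utility rate, but the strongly convex privacy bound has had no PL counterpart. [Altschuler and Talwar, 2022] asks whether convexity can be relaxed in such bounds. *Does the PL condition give any amplification by iteration?*

The second gap concerns technique. C-1 to C-3 use convexity to make two runs forget their past. A PL function may have a whole manifold of minimizers, with negative curvature arbitrarily close to it. Nothing pulls two runs together along that manifold. *Can the last iterate be private when the dynamics do not contract?*

The third gap concerns training time. Under composition, the noise must grow with $T$, and the risk grows with it. *How long can one train on a PL loss before privacy forces a worse risk?*

### 1.2 Our Contributions

**Overview**

We answer these questions for losses with Lipschitz Hessians. Call $\tau=\mu\sum_t\eta_t$ the *training time*, where $\mu$ is the PL constant. For full batches, a constant step-size and noise in the range (5), we prove
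$$\gamma^2\lesssim\gamma_{\rm sc}^2+\frac{\tau d}{n^2},\tag{3}$$
omitting a logarithm and the regularity constants of the loss (Theorem 3.1). Both terms are necessary when $d$ is large compared with $\tau$ (Theorem 4.1). To our knowledge, (3) is the first last-iterate bound of strongly convex order for nonconvex PL losses.

**Algorithm Design**

The algorithm is ordinary DP-SGD without momentum, with a constant or stagewise decaying step-size. It uses no projection and no added regularizer. The new ingredient is in the analysis. We couple two runs by shifting the noise so as to supply the curvature that the loss lacks. The shift is cheap because of a consequence of the PL condition: if it holds for two neighboring datasets, then the gradient of the difference of their risks is nearly orthogonal to the flat directions.

Coupling by a noise shift is used in [Arnaudon *et al.*, 2006] and, for privacy, in [Bok *et al.*, 2024]. Acting only on the directions that fail to contract is an idea from asymptotic coupling [Hairer, 2002].

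**Assumptions**

The upper bounds need the PL condition globally and for every dataset. They do not need one-point quasi-convexity. The lower bound holds even with it. The lower bound also shows that, without a bound on the variation of the Hessian, composition is tight up to a constant in high dimension.

**Privacy and Excess Risks**

For full batches and a constant step-size, we obtain three further results.

- With $\sigma$ of order $1/n$ and $1\ll T\ll n^2/d$, up to a logarithm, the privacy parameter is $(1+o(1))\gamma_{\rm sc}$. Thus even the leading constant is the strongly convex one (Theorem 3.2).
- A single noise level gives excess empirical risk $\tilde O(d/(n^2\epsilon^2))$ for all training times from logarithmic up to $\tilde\Theta(n^2\epsilon^2/d)$. The population bound adds $O(1/n)$ (Theorem 3.3).
- For $d=\tilde\Omega(n\epsilon)$, this limit on the training time is sharp. A constant factor later, every noise level either violates privacy or has constant excess risk in the worst case (Corollary 4.2).

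## 2 Preliminaries

### 2.1 Stochastic Nonconvex Optimization

Norms are Euclidean for vectors and operator norms for matrices. The letters $C,c$ denote positive absolute constants, which may change between occurrences. Each $f(\cdot,z)$ is twice continuously differentiable on $\mathbb R^d$.

**Assumption 2.1. (Gradient sensitivity)** $\|\nabla f(w,z)-\nabla f(w,z')\|\le L$ for all $w,z,z'$.

**Assumption 2.2. (Smoothness)** $\|\nabla^2f(w,z)\|\le\beta$ for all $w,z$.

**Assumption 2.3. (PL condition)** For every dataset $S$ of size $n$, the risk $F_S$ attains its minimum $F_S^*$, and $2\mu(F_S(w)-F_S^*)\le\|\nabla F_S(w)\|^2$ for all $w$, where $0<\mu\le\beta$. The fixed initial point satisfies $F_S(w_0)-F_S^*\le G$.

**Assumption 2.4. (Lipschitz Hessian)** For every $S$, the map $\nabla^2F_S$ is $M$-Lipschitz. Enlarging $M$ if necessary, we always take $M\ge\beta\mu/L$.

Let $\operatorname{dist}_S(w)$ be the distance from $w$ to the minimizers of $F_S$. The PL condition implies [Karimi *et al.*, 2016]
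$$\tfrac\mu2\operatorname{dist}_S(w)^2\le F_S(w)-F_S^*,\qquad \mu\operatorname{dist}_S(w)\le\|\nabla F_S(w)\|.\tag{4}$$

**Remark 1. (An overparameterized example)** Let $\ell$ be a ridge-regularized logistic loss with bounded features. Write $w=(a,b)$ and put $f(w,z)=\ell(a+h(a,b),z)$. Here $h$ is any residual map that is bounded with three bounded derivatives, vanishes for large $\|a\|$, and has $\|\partial_ah\|\le1/2$. Since $I+\partial_ah$ has singular values at least $1/2$, all four assumptions hold for every dataset. The minimizers form a manifold of dimension $\dim b$, which is in general curved.

The PL condition is needed for the neighbor as well. If one sample can add a linear term along a flat direction of a quadratic $F_S$, that coordinate attains $\gamma_{\rm comp}$.

### 2.2 Differential Privacy

An algorithm is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal A(S)\in O]\le e^\epsilon\,\mathbb P[\mathcal A(S')\in O]+\delta$ for all neighbors $S,S'$ and events $O$. By the Gaussian tail bound, $(\gamma,\delta)$-GDP implies $\big(\gamma^2/2+\gamma\sqrt{2\log(1/\delta)},\,2\delta\big)$-DP.

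**Theorem 2.1. (Adaptive composition, [Dong *et al.*, 2022])** *Consider two laws of $(Y_{-1},Y_0,\dots,Y_{T-1})$ with the same marginal for $Y_{-1}$. Suppose that, given any past, $Y_t$ is $\mathcal N(m_t,\sigma^2I)$ under the first law and $\mathcal N(0,\sigma^2I)$ under the second. Suppose also that $\|m_t\|\le a_t$ for fixed numbers $a_t$. Then the two laws satisfy (1) with $\delta=0$ and $\gamma^2=\sum_ta_t^2/\sigma^2$.*

### 2.3 Concentration

**Theorem 2.2. ([Pinelis, 1994])** *If a martingale in a Hilbert space starts at $0$ and has increments of norm at most $\alpha_1,\alpha_2,\dots$, then its final norm exceeds $u$ with probability at most $2\exp(-u^2/(2\sum_j\alpha_j^2))$.*

## 3 DP Stagewise SGD with Last-Iterate Release

### 3.1 Algorithm Description

**Algorithm 1** Stagewise DP-SGD

**Input:** dataset $S$, initial point $w_0$, step-sizes $\eta_{(k)}$, stage lengths $N_k$, batch size $B$, noise level $\sigma$.

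For $k=1,\dots,K$, perform $N_k$ of the following steps with $\eta_t=\eta_{(k)}$:

1. Independently draw a uniform subset $I_t\subseteq[n]$ of size $B$ and noise $\xi_t\sim\mathcal N(0,\sigma^2I)$.
2. Set $w_{t+1}=w_t-\eta_t\big(\frac1B\sum_{i\in I_t}\nabla f(w_t,z_i)+\xi_t\big)$.

**Output:** $w_T$, where $T=\sum_kN_k$.

Throughout, the schedule satisfies
$$\eta_{(1)}\le1/\beta,\qquad \eta_{(k)}/2\le\eta_{(k+1)}\le\eta_{(k)},\qquad 3\le\mu\eta_{(k)}N_k\le7.$$
Hence $3K\le\tau\le7K$. A longer stage can be split into several with the same step-size. The schedule therefore covers constant step-sizes for all $T\ge3/(\mu\eta)$, halving as in [Zhang *et al.*, 2021], and halving after arbitrarily long plateaus.

### 3.2 Algorithm Analysis

All proofs are in the Supplement. Put
$$\kappa=\frac\beta\mu,\qquad \Lambda=\frac{ML}{\mu^2}\ge\kappa,\qquad k_0=1+\log\Big(1+\frac{M^2G}{\mu^3}\Big),\qquad \iota=\log\frac{2T}{\delta}.$$
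Let $\chi=0$ if $B=n$ and $\chi=1$ otherwise, and define
$$v^2=\sigma^2(d+\iota)+\chi\frac{L^2\iota}{B},\qquad r_k=v\sqrt{\eta_{(k)}/\mu}.$$
The radius $r_k$ measures how far the noise moves the iterate during stage $k$.

**Privacy Analysis**

**Theorem 3.1. (Last-iterate privacy)** *Suppose Assumptions 2.1–2.4 hold and $\delta\in(0,1)$. Suppose that $B=n$ or $B\ge n\iota\sqrt{\beta\eta_{(1)}}$, and that*
$$r_K\ge\frac{L}{\mu n},\qquad r_1\le\frac{c\,\mu}{M\sqrt\kappa}.\tag{5}$$
*Then Algorithm 1 is $(\gamma,\delta)$-GDP with*
$$\gamma^2=C\left[\frac{k_0L^2}{n^2\sigma^2\mu\eta_{(K)}}+\frac{\Lambda^2\tau(d+\iota)}{n^2}+\chi\,\frac{\Lambda^2\iota}{B}\cdot\frac{L^2T}{n^2\sigma^2}\right].\tag{6}$$

**Remark 2.** The first term is of order $\gamma_{\rm sc}^2$ at the final step-size, times a burn-in factor $k_0$ that does not involve $n$, $d$ or $T$. The second charges each stage $\Lambda^2(d+\iota)/n^2$, whatever its step-size and noise level. The third is an $\tilde O(1/B)$ fraction of $\gamma^2_{\rm comp}$. The gain over composition arises when a step-size is held for many stages. If it is halved after every stage, then $T=O(1/(\mu\eta_{(K)}))$ and composition already has the right order.

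**Remark 3.** For full batches, the first condition in (5) fails only if $\gamma_{\rm sc}^2>d+\iota$, where even the strongly convex guarantee is very weak. The second asks that the noise radius be small on the scale over which the Hessian changes. Both hold at the noise level of Theorem 3.3.

**Theorem 3.2. (Exact leading constant)** *Fix $L,\beta,\mu,M,G$ and a constant step-size $\eta\le1/\beta$ with $\eta\mu<1$. Let $B=n$ and $r=r_1$. Consider any sequence of parameters $(n,d,T,\sigma,\delta)$ with $T\to\infty$, $Tr^2\to0$ and $r\ge L/(\mu n)$. Along it, Algorithm 1 is $\big((1+o(1))\gamma_{\rm sc},\delta\big)$-GDP, uniformly over losses satisfying Assumptions 2.1–2.4.*

The constant cannot be improved, since strongly convex quadratics attain it in the limit [Bok *et al.*, 2024].

**Excess Empirical and Population Risks**

Define
$$\mathcal E=\frac{(d+\iota)\log(1/\delta)}{n^2\epsilon^2}.$$

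**Theorem 3.3. (Excess risks under long training)** *Suppose Assumptions 2.1–2.4 hold, $\epsilon\le1$, $\delta\le1/3$, $B=n$, and the step-size $\eta$ is constant. Set*
$$\sigma^2=\frac{Ck_0L^2\log(1/\delta)}{n^2\epsilon^2\mu\eta}.$$
*There is $c_1>0$ such that, whenever $\log(1/\mathcal E)\le\tau\le c_1/\mathcal E$, Algorithm 1 is $(\epsilon,2\delta)$-DP and*
$$\mathbb E[F_S(w_T)-F_S^*]=O(\mathcal E).$$
*If moreover the samples are i.i.d. and $\mathbb E|f(w_0,z)|<\infty$, then*
$$\mathbb E[F_{\mathbb E}(w_T)]-\inf F_{\mathbb E}=O(\mathcal E+1/n).$$
*The constant $c_1$ and the implied constants depend only on $L,\beta,\mu,M,G$.*

**Remark 4.** The empirical rate is the optimal strongly convex one, up to logarithms [Bassily *et al.*, 2014]. The $1/n$ generalization rate under the PL condition is due to [Lei and Ying, 2021]. What is new is that $\sigma$ does not depend on $T$. Composition needs a variance larger by a factor of order $\tau$, and at $\tau\asymp1/\mathcal E$ it gives only a constant risk bound.

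## 4 Lower Bounds

The second term of (6) comes from a real leak. In high dimension, the noise keeps the iterate on a shell at distance of order $r=r_1$ from the minimizers. A Lipschitz Hessian allows the flat direction on that shell to be rotated by an angle of order $Mr/\mu$. That fraction of a sample's gradient then accumulates without decay. Raising the noise moves the shell outward and increases the angle in the same proportion.

**Theorem 4.1. (Lower bound)** *Let $\beta\ge4\mu$, $M\ge\beta\mu/L$, $B=n$, and let $\eta$ be constant. Suppose $d\ge C\iota\tau$, and put $\phi^2=M^2d\eta\sigma^2/\mu^3$. There is a loss with the following properties.*

1. *It satisfies Assumptions 2.1–2.4 with $G=\max\{L^2/\mu,\ d\eta\sigma^2\}$.*
2. *Every $F_S$ has a minimizer $w^*$ with $\langle\nabla F_S(w),w-w^*\rangle\ge F_S(w)-F_S^*$ for all $w$.*
3. *For some neighbors $S,S'$, the two laws of $w_T$ are within total variation $\delta$ of two Gaussians with a common covariance, whose Mahalanobis distance $\gamma$ satisfies*
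$$\gamma^2\ge c\min\left\{\frac{L^2}{n^2\sigma^2}\Big(\frac1{\mu\eta}+T\min\{1,\phi^2\}\Big),\ \frac d\tau\right\}.\tag{7}$$

**Remark 5.** For $\phi\le1$, the first entry of the minimum equals $\frac{L^2}{n^2\sigma^2\mu\eta}+\frac{\Lambda^2\tau d}{n^2}$. This matches (6), apart from the factor $k_0$ on the first term. The cap $d/\tau$ is at least $C\iota$, so it matters only when privacy is already weak. If $M$ is unrestricted, we can make $\phi\ge1$, and the first entry is at least $\gamma^2_{\rm comp}$. Thus smoothness, the PL condition and one-point convexity alone give no amplification beyond a constant factor in this range.

**Corollary 4.2. (The limit on training time is sharp)** *Let $\beta\ge4\mu$, $G\ge L^2/\mu$, $B=n$, $\epsilon\le1$ and $\delta\le\min\{\epsilon^2,c\}$, and let $\eta$ be constant. Suppose $C/\mathcal E\le\tau\le cd/\iota$. Then for every $\sigma>0$ there is a loss satisfying Assumptions 2.1–2.4 on which Algorithm 1 either is not $(\epsilon,2\delta)$-DP or has expected excess empirical risk at least $c\mu^3/M^2$.*

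The two bounds on $\tau$ are compatible once $d\ge Cn\epsilon\sqrt{\iota/\log(1/\delta)}$.

## 5 Conclusion

For PL losses with Lipschitz Hessians, the last iterate of full-batch DP-SGD at moderate noise pays the strongly convex privacy cost plus $\tilde O(d/n^2)$ per unit of training time. In high dimension the extra charge is unavoidable, and it determines how long one can train at the optimal risk. We have not shown that it is tight when $d$ is much smaller than $n\epsilon$, or that the mini-batch term is tight. Small batches, momentum, clipping and a PL condition that holds only locally are not covered.

## Supplement

Fix neighbors $S,S'$ that differ at index $i$. Write $F=F_S$, $g=F_{S'}-F_S$, $\Delta=L/n$ and $q=B/n$. Then $\|\nabla g\|\le\Delta$, and $\nabla g$ is $(2\beta/n)$-Lipschitz.

Let $w_t$ be the run on $S$, let $F_{I_t}$ be its batch loss, and let $k(t)$ be the stage containing step $t$. The batch loss on $S'$ is $F_{I_t}+b_tg$, where $b_t=\mathbf 1[i\in I_t]/q$. The total gradient noise on $S$ is $\zeta_t=\xi_t+\nabla F_{I_t}(w_t)-\nabla F(w_t)$.

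### A Four Lemmas

**Lemma A.1. (Shifting the noise)** *Let $s_t$ be a function of $I_0,\dots,I_t$ and $\xi_0,\dots,\xi_{t-1}$. Suppose the run on $S'$ with the same batches and noise $\xi_t+s_t$ always ends at $w_T$. Suppose that, for fixed numbers $a_t$, all bounds $\|s_t\|\le a_t$ hold simultaneously with probability at least $1-\delta$. Then (1) holds for $S,S'$ with $\gamma^2=\sum_ta_t^2/\sigma^2$.*

*Proof.* Let $\bar s_t$ be the projection of $s_t$ onto the ball of radius $a_t$. Given the batches, the sequence $\xi_t+\bar s_t$ determines the sequence $\xi_t$ recursively. Theorem 2.1 therefore applies to $(\text{batches},\xi+\bar s)$ and $(\text{batches},\xi)$. Feed both to the algorithm on $S'$. The second output has the law of $\mathcal A(S')$. The first equals $w_T$ with probability at least $1-\delta$. ∎

**Lemma A.2. (Concentration)** *Each of the following fails with probability at most $\delta/(10T)$.*

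*(a) Fix $s<t$ and numbers $\alpha_j$. If matrices $E_j$ with $\|E_j\|\le\alpha_j$ are determined before step $s$, then $\|\sum_{s\le j<t}E_j\zeta_j\|\le Cv(\sum_j\alpha_j^2)^{1/2}$.*

*(b) If vectors $y_1,\dots,y_n$ are determined before step $t$, then their average over $I_t$ differs from their full average by at most $C\chi\sqrt{\iota/B}\max_j\|y_j\|$.*

*(c) For fixed weights $\alpha_j\ge0$, we have $\sum_j\alpha_jb_j\le2\sum_j\alpha_j+C\chi(\iota/q)\max_j\alpha_j$.*

*Proof.* For $B<n$, reveal a batch one index at a time. The $m$-th increment of the Doob martingale of a batch average is $\frac{n-B}{B(n-m)}$ times the centered $m$-th sampled vector. Its norm is at most $1/B$ times the diameter of the set of vectors. Theorem 2.2 now gives (b) and the sampling part of (a).

The Gaussian part of (a) is conditionally Gaussian with covariance at most $\sigma^2\sum_j\alpha_j^2\,I$, so the usual bound on a Gaussian norm applies. For (c), a sum $Y$ of independent $[0,1]$-valued variables has $\mathbb Ee^Y\le e^{2\mathbb EY}$. Apply Markov's inequality to $Y=q\sum_j\alpha_jb_j/\max_j\alpha_j$. For $B=n$ there is no sampling error and $b_j=1$. ∎

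For a symmetric matrix $A$, let $D(A)=(\mu I-A)_+$, the positive part being taken on eigenvalues. Thus $A+D(A)$ is $A$ with every eigenvalue below $\mu$ raised to $\mu$. Part (a) of the next lemma is known [Rebjock and Boumal, 2024]. Part (c) uses the PL condition for the neighbor.

**Lemma A.3. (Geometry at a minimizer)** *Let $p$ minimize $F$, let $H=\nabla^2F(p)$, and let $Q$ be the orthogonal projector onto $\ker H$.*

*(a) The nonzero eigenvalues of $H$ lie in $[\mu,\beta]$.*

*(b) $\operatorname{dist}_S(p+Qy)\le M\|y\|^2/(2\mu)$ for all $y$.*

*(c) $\|Q\nabla g(w)\|\le3\frac{M\Delta}{\mu}\big(\|w-p\|+\frac\Delta\mu\big)$ for all $w$.*

*(d) $\|D(A)-\mu Q\|\le9\|A-H\|$ for all symmetric $A$.*

*Proof.* (a) We have $H\succeq0$. Expanding the PL inequality to second order along an eigenvector with eigenvalue $\lambda$ gives $\mu\lambda\le\lambda^2$.

(b) Since $HQy=0$, we have $\|\nabla F(p+Qy)\|\le M\|y\|^2/2$. Apply (4).

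(c) Since $\|\nabla F_{S'}(p)\|\le\Delta$, (4) gives a minimizer $p'$ of $F_{S'}$ with $\|p'-p\|\le\Delta/\mu$. The vector $\nabla g(p')=-\nabla F(p')$ lies within $M\Delta^2/(2\mu^2)$ of $-H(p'-p)$, which $Q$ annihilates. So $\|Q\nabla g(p')\|\le M\Delta^2/(2\mu^2)$. Now use $\|w-p'\|\le\|w-p\|+\Delta/\mu$ and the Lipschitz constant $2\beta/n\le2M\Delta/\mu$ of $\nabla g$.

(d) Put $e=\|A-H\|$. If $e\ge\mu/4$, the left side is at most $2\mu+e\le9e$. Otherwise the spectrum of $A$ lies in $[-e,e]\cup[\mu-e,\infty)$. Let $Q'$ be the spectral projector of the first interval. Then $\|D(A)-\mu Q'\|\le e$, and
$$\|(I-Q)Q'\|\le\frac{\|HQ'\|}\mu\le\frac{2e}\mu,\qquad \|(I-Q')Q\|\le\frac{\|AQ\|}{\mu-e}\le\frac{2e}\mu.$$
Since $Q'-Q=(I-Q)Q'-Q(I-Q')$, the left side is at most $5e$. ∎

Put $k_1=\lceil5k_0\rceil$, and for $k>k_1$ put $\rho_k=r_k+2^{-(k-k_1)}\mu/M$.

**Lemma A.4. (Confinement)** *Under (5), with probability at least $1-\delta/5$, there are minimizers $p_k$ of $F$, for $k_1<k\le K$, such that*
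$$\|w_s-p_k\|\le C\,2^{k-k(s)}\rho_k\qquad\text{whenever }k_1<k(s)\le k.$$

*Proof.* We apply Lemma A.2(a) at most $2T$ times.

*Reaching the minimizers.* Let $V_0=0$ and $V_{t+1}=(1-\beta\eta_t)V_t-\eta_t\zeta_t$. The squared coefficients of the $\zeta_j$ in $V_t$ sum to at most $\eta_{(1)}/\beta$. Hence $\|V_t\|\le Cr_1/\sqrt\kappa$ for all $t$. The point $\tilde w_t=w_t-V_t$ satisfies
$$\tilde w_{t+1}=\tilde w_t-\eta_t(\nabla F(\tilde w_t)+e_t),\qquad \|e_t\|\le2\beta\|V_t\|.$$
Smoothness, $\eta_t\le1/\beta$ and the PL condition give
$$F(\tilde w_{t+1})-F_S^*\le(1-\mu\eta_t)(F(\tilde w_t)-F_S^*)+\tfrac12\eta_t\|e_t\|^2.$$
Let $d_k$ be the distance to the minimizers at the start of stage $k$. Unrolling, and using (4) and (5),
$$d_{k_1+1}\le e^{-3k_1/2}\sqrt{2G/\mu}+C\sqrt\kappa\,r_1\le\frac{\mu}{400M}.$$

*Staying near them.* Let stage $k>k_1$ start at time $s$, and write $\eta=\eta_{(k)}$. Choose $p_k$ measurably as a minimizer nearest to $w_s$, and take $H,Q$ at $p_k$. For $s\le t\le s+N_k$, the vector $y_t=w_t-p_k$ decomposes as
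$$y_t=(I-\eta H)^{t-s}y_s+Z_t+E_t,\qquad Z_t=-\eta\sum_{s\le j<t}(I-\eta H)^{t-1-j}\zeta_j.$$
Lemma A.2(a) gives $\|Z_t\|\le C_0r_k$ for an absolute constant $C_0$. Taylor's theorem gives $\|E_t\|\le\frac{7M}{2\mu}\max_{s\le j<t}\|y_j\|^2$.

Suppose $m:=d_k+C_0r_k\le\mu/(200M)$. Induction on $t$ gives $\|y_t\|\le2m$ and $\|E_t\|\le0.07m$. By Lemma A.3(a), $\|(I-\eta H)^{N_k}y_s-Qy_s\|\le e^{-3}d_k$. With Lemma A.3(b), this yields
$$d_{k+1}\le e^{-3}d_k+C_0r_k+0.07m+m/400\le d_k/4+2C_0r_k.$$
Since $r_k\le\sqrt2\,r_{k+1}$, induction on $k$ gives $d_k\le4^{-(k-k_1-1)}\mu/(400M)+5C_0r_k$. For small $c$ in (5), this also maintains the condition on $m$.

Thus every iterate of stage $k$, including both endpoints, is within $C\rho_k$ of $p_k$. Consecutive stages share an endpoint, and $\rho_{k+1}\le\rho_k\le2\rho_{k+1}$. The triangle inequality finishes the proof. ∎

### B Proof of Theorem 3.1

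**The coupling.** We construct $x_t$, with $x_0=x_T=0$, so that $w_t+x_t$ is a run on $S'$ with shifted noise. Given $x_t$, put
$$A_t=\int_0^1\nabla^2F(w_t+ux_t)\,du,\qquad D_t=D(A_t),\qquad g_t=\nabla g(w_t+x_t).$$
Let $A_t^I$ be the same integral for $F_{I_t}$. Subtracting the two update rules shows that the required shift is
$$s_t=(x_t-x_{t+1})/\eta_t-A_t^Ix_t-b_tg_t.\tag{8}$$
For fixed numbers $\lambda_t\in[0,1]$, define
$$\hat x_{t+1}=\big(I-\eta_t(A_t+D_t)\big)x_t-\eta_tb_tg_t,\qquad x_{t+1}=(1-\lambda_t)\hat x_{t+1}.\tag{9}$$
Then
$$s_t=D_tx_t+(A_t-A_t^I)x_t+\lambda_t\hat x_{t+1}/\eta_t.\tag{10}$$
This depends only on $I_0,\dots,I_t$ and $\xi_0,\dots,\xi_{t-1}$.

Let $t_0$ be the time at which stage $\min\{k_1,K\}$ ends, and let $N=N_K$. Choose
$$\lambda_t=\max\Big\{\beta\eta_t\,\mathbf 1[t<t_0],\ \frac{\mathbf 1[t\ge T-N]}{T-t}\Big\}.$$
Since $\lambda_{T-1}=1$, we have $x_T=0$.

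We work on the event of Lemma A.4 and apply Lemma A.2 at most $4T$ more times, so the total failure probability is below $\delta$. We bound each part of (10) by deterministic numbers. The sum of their squares is called the *cost* of that part.

**Size of the difference.** The spectrum of $A_t+D_t$ lies in $[\mu,\beta]$. Hence
$$\|\hat x_{t+1}\|\le(1-\mu\eta_t)\|x_t\|+\eta_t\Delta b_t.\tag{11}$$
For $s<t$, put $\pi_{s,t}=\mu\eta_s\prod_{s<l<t}(1-\mu\eta_l)$. Each complete stage contributes a factor at most $e^{-3}$, so $\pi_{s,t}\le\mu\eta_se^{-3(k(t)-k(s)-1)}$.

The weights $2^{k(t)-k(s)}\pi_{s,t}$ therefore have sum at most $C$ and maximum at most $C\mu\eta_{(1)}$. The batch condition says that $\chi\iota/q\le(\beta\eta_{(1)})^{-1/2}$. By Lemma A.2(c),
$$\sum_{s<t}2^{k(t)-k(s)}\pi_{s,t}(1+b_s)\le C.\tag{12}$$
Together with (11), this gives $\|x_t\|\le C\Delta/\mu$ for all $t$.

**The burn-in.** For $t<t_0$, (11) and $\lambda_l\ge\beta\eta_l$ give
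$$\beta\|\hat x_{t+1}\|\le\Delta\sum_{s\le t}b_s\,\beta\eta_s\prod_{s\le l<t}(1-\beta\eta_l).$$
These weights have sum at most $2$ and maximum at most $\beta\eta_{(1)}$. By Lemma A.2(c), the right side is at most $C\Delta$. Since $\|D_t\|\le2\beta$, we also have $\|D_tx_t\|\le C\Delta$. So $D_tx_t$ for $t<t_0$, together with the part of (10) due to the first entry in $\lambda_t$, has cost at most
$$C\Delta^2t_0\le\frac{Ck_0\Delta^2}{\mu\eta_{(K)}}.$$

**The added curvature.** Fix $t\ge t_0$ and let $k=k(t)$. Take $H,Q$ at the single point $p_k$, and use them for all earlier times as well. This is permitted because they enter only a pathwise estimate, not the coupling. For $t_0\le s\le t$, put
$$R_s=\|w_s-p_k\|+\|x_s\|+\Delta/\mu.$$
Lemma A.4 and the first condition in (5) give $R_s\le C2^{k-k(s)}\rho_k$. By Assumption 2.4 and Lemma A.3(c,d),
$$\|A_s-H\|\le MR_s,\qquad \|D_s-\mu Q\|\le9MR_s,\qquad \|Qg_s\|\le3M\Delta R_s/\mu.$$
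Apply $Q$ to (9). Since $Q(H+\mu Q)=\mu Q$ and $\|x_s\|\le C\Delta/\mu$,
$$\|Qx_{s+1}\|\le(1-\mu\eta_s)\|Qx_s\|+C\eta_s(1+b_s)\frac{M\Delta}{\mu}R_s.\tag{13}$$
Unroll this from $t_0$ and use (12):
$$\mu\|Qx_t\|\le C\Delta e^{-3(k-k_1-1)}+C\frac{M\Delta}\mu\rho_k\le C\frac{M\Delta}\mu\rho_k.$$
It follows that
$$\|D_tx_t\|\le\mu\|Qx_t\|+9MR_t\|x_t\|\le C\frac{M\Delta}{\mu}\rho_k.\tag{14}$$
Now $N_kr_k^2\le7v^2/\mu^2$ and $M\Delta/\mu^2=\Lambda/n$. So the cost of (14) is at most
$$C\Big(\frac{\Lambda^2Kv^2}{n^2}+\frac{\Delta^2}{\mu\eta_{(K)}}\Big).$$

**The batch Hessians.** Apply Lemma A.2(b) to the vectors $\nabla f(w_t+x_t,z_j)-\nabla f(w_t,z_j)$. It gives $\|(A_t-A_t^I)x_t\|\le C\chi\kappa\Delta\sqrt{\iota/B}$. The cost is at most $C\chi\kappa^2\Delta^2T\iota/B$.

**The final cancellation.** For $t\ge T-N$, put $m=T-t$ and $e_t=\|\hat x_{t+1}\|/(\eta_{(K)}m)$. This bounds the part of (10) due to the second entry in $\lambda_t$.

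For $t>T-N$, we have $\|x_t\|\le\frac m{m+1}\|\hat x_t\|$, so (11) gives $e_t\le e_{t-1}+\Delta b_t/m$. Also $\|x_{T-N}\|/(\eta_{(K)}N)\le C\Delta$. Using Lemma A.2(c) and $\chi\iota/q\le\sqrt N$,
$$e_t\le C\Delta+\Delta\sum_{s=T-N}^{t}\frac{b_s}{T-s}\le C\Delta\Big(1+\log\frac Nm+\frac{\sqrt N}m\Big).$$
Summing squares over $m=1,\dots,N$ gives cost at most $C\Delta^2N\le C\Delta^2/(\mu\eta_{(K)})$.

Add the four costs and apply Lemma A.1. Substituting the value of $v^2$, and using $\kappa\le\Lambda$ and $K\le\min\{\tau,T\}$, gives (6). ∎

### C Proof of Theorem 3.2

In this proof, $C$ may depend on the fixed parameters, and $C_J$ also on a fixed integer $J\ge1$. Eventually (5) holds, and we work on the event of Lemma A.4. Note that $\Delta\le\mu r$.

Let $t_1$ be the start of stage $k_1+J$, and let $t_2=t_1+\lceil\sqrt T\rceil$. Then $t_1\le C_J$, and eventually $t_2<T$. We take $x_t=x_t'+x_t''$, with $A_t,D_t,g_t$ defined from the sum. Given these, (8) is affine in $x$, so the shift splits as $s_t'+s_t''$. We assign the term $g_t$ to $x''$ before time $t_1$ and to $x'$ afterwards.

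**Removing the burn-in slowly.** For $t\le t_1$, let $x'_t=0$. Let $x_0''=0$ and $x''_{t+1}=(I-\eta A_t)x''_t-\eta g_t$ for $t<t_1$. No shift is needed so far, and $\|x''_{t_1}\|\le C_J\Delta$. For $t_1\le t<t_2$, let
$$x''_{t+1}=\frac{t_2-t-1}{t_2-t}(I-\eta A_t)x''_t,$$
and let $x''_t=0$ afterwards. The sequence $x'$ defined below has norm at most $\Delta/\mu$. Comparing $A_t$ with the Hessian at $p_{k(t)}$ gives
$$\|I-\eta A_t\|\le1+C\big(2^{-(k(t)-k_1)}+r+\|x_t''\|\big).$$
As long as $\|x''_t\|\le C_J\Delta$, the product of these factors over $[t_1,t_2)$ is at most $\exp(C+C_Jr\sqrt T)$, which is eventually at most $2e^C$. By induction, $\|x''_t\|\le2e^C\frac{t_2-t}{t_2-t_1}\|x''_{t_1}\|$ on this interval. Thus
$$\|s''_t\|=\frac{\|(I-\eta A_t)x''_t\|}{\eta(t_2-t)}\le\frac{C_J\Delta}{t_2-t_1}.$$
These bounds have $\ell_2$ norm at most $C_J\Delta T^{-1/4}$.

**The strongly convex shifts.** From $t_1$ on, let $x'$ follow (9), with $\lambda_t$ chosen as in [Bok *et al.*, 2024]. Put $\nu=1-\eta\mu$ and
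$$a_t=\Delta\frac{1+\nu}{1+\nu^{T-t_1}}\,\nu^{T-1-t},\qquad u_{t_1}=0,\qquad u_{t+1}=\nu u_t+\eta(\Delta-a_t).$$
Summing the geometric series gives $u_T=0$ and $\sum_ta_t^2\le\Delta^2\frac{1+\nu}{1-\nu}=\sigma^2\gamma_{\rm sc}^2$. Because $a_t$ increases, $\nu^{T-t}u_t$ first rises and then falls to zero. Hence $0\le u_t\le\Delta/\mu$.

Set $\lambda_t=\eta a_t/(\nu u_t+\eta\Delta)$, which lies in $[0,1]$. By (11) and induction, $\|x'_t\|\le u_t$ and $\lambda_t\|\hat x'_{t+1}\|/\eta\le a_t$. In particular $x'_T=0$.

The recursion (13) applies to $x'$, starting from $x'_{t_1}=0$. The only change is that $R_s$ is larger by at most $C_Jr$. As in (14),
$$\|D_tx'_t\|\le\Delta\big(C2^{-(k(t)-k_1)}+C_Jr\big).$$
Lemma A.1 and the triangle inequality in $\ell_2$ now give
$$\gamma\le\gamma_{\rm sc}+\frac\Delta\sigma\big(C2^{-J}+C_Jr\sqrt T+C_JT^{-1/4}\big).$$
Since $\Delta/\sigma\le\gamma_{\rm sc}$, taking the limit along the sequence and then letting $J\to\infty$ proves the claim. ∎

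### D Proof of Theorem 3.3

**Privacy.** Here $r_k^2=Ck_0L^2\mathcal E/\mu^2$ and $1/n^2\le\mathcal E\le c_1$. So (5) holds for small $c_1$. For a large constant in $\sigma^2$ and small $c_1$, (6) gives $\gamma\le\epsilon/(2\sqrt{\log(1/\delta)})$. The conversion in Section 2.2 yields $(\epsilon,2\delta)$-DP.

**Empirical risk.** Smoothness and the PL condition give
$$\mathbb E[F(w_{t+1})-F_S^*]\le(1-\eta\mu)\,\mathbb E[F(w_t)-F_S^*]+\beta\eta^2d\sigma^2/2.$$
The final excess risk is therefore at most $e^{-\tau}G+\kappa\eta d\sigma^2/2=O(\mathcal E)$.

**Population risk.** Let $p$ be a minimizer of $F_S$ nearest to $w_T$. Let $S^j$ be $S$ with $z_j$ replaced by an independent sample $z'$. Since $\|\nabla F_{S^j}(p)\|\le\Delta$, the PL condition gives
$$\frac{f(p,z')-f(p,z_j)}n=F_{S^j}(p)-F_S^*\le F_{S^j}^*-F_S^*+\frac{\Delta^2}{2\mu}.$$
Sum over $j$ and take expectations. As $\mathbb EF^*_{S^j}=\mathbb EF_S^*\le\inf F_{\mathbb E}$, we obtain $\mathbb EF_{\mathbb E}(p)-\inf F_{\mathbb E}\le L^2/(2\mu n)$.

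Smoothness gives $\|\nabla F_{\mathbb E}(p)\|^2\le2\beta(F_{\mathbb E}(p)-\inf F_{\mathbb E})$, and hence
$$F_{\mathbb E}(w_T)-\inf F_{\mathbb E}\le2\big(F_{\mathbb E}(p)-\inf F_{\mathbb E}\big)+\beta\|w_T-p\|^2.$$
By (4), the last term has expectation $O(\mathcal E)$. ∎

### E Proof of Theorem 4.1

**The loss.** Write $w=(u,y_1,y_2)\in\mathbb R^{d-2}\times\mathbb R^2$, and put
$$s^2=\frac{\eta^2\sigma^2}{1-(1-2\eta\mu)^2},\qquad R^2=(d-2)s^2,\qquad \alpha=c_0\min\{1,MR/\mu\},$$
where $c_0$ is a small absolute constant. Since $\eta\mu\le1/4$, we have $c\,d\eta\sigma^2/\mu\le R^2\le d\eta\sigma^2/(3\mu)$. In particular $\alpha\ge c\min\{1,\phi\}$.

Fix two smooth cutoffs. The function $h_1$ equals $1$ on $[1/5,5]$ and vanishes outside $[1/9,9]$. The function $h_2$ equals $1$ on $[0,1]$ and vanishes on $[4,\infty)$. Define
$$\Xi(u,y_1,y_2)=h_1(\|u\|^2)\,h_2(y_1^2+y_2^2)\,(2\alpha y_1y_2+\alpha^2y_2^2).$$
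The derivatives of $\Xi$ of orders $0$ to $3$ have norm at most $C\alpha$, independently of $d$. For $z\in[0,L]$, let
$$f(w,z)=\mu(\|u\|^2+y_1^2)+\mu R^2\,\Xi(w/R)+zy_1.$$
Start at $w_0=(u_0,0,0)$ with $\|u_0\|=R$. Translating the loss accommodates any other prescribed initial point.

**The assumptions.** The gradient sensitivity is $L$. For small $c_0$, the Hessian has norm at most $2\mu+C\mu\alpha\le\beta$, and its Lipschitz constant is at most $C\mu\alpha/R\le M$.

For a dataset with mean $\bar z$, put $m^2=\|u\|^2+(y_1+\bar z/(2\mu))^2$. Up to an additive constant, $F_S=\mu m^2+\mu R^2\Xi(w/R)$. On the support of the second term, $R\le3m$ and $|y_2|\le6m$. That term is therefore at most $C\alpha\mu m^2$ in absolute value, and its gradient has norm at most $C\alpha\mu m$.

For small $c_0$, the minimizers are thus exactly the points with $m=0$. With $w^*=(0,-\bar z/(2\mu),0)$,
$$F_S(w)-F_S^*\le1.1\mu m^2,\qquad \|\nabla F_S(w)\|\ge1.9\mu m,\qquad \langle\nabla F_S(w),w-w^*\rangle\ge1.9\mu m^2.$$
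These inequalities give the PL condition and property 2. The initial gap is $\mu R^2+\bar z^2/(4\mu)\le G$.

**A Gaussian comparison.** Let
$$\Omega=\{R/2\le\|u\|\le2R,\ \ y_1^2+y_2^2<R^2\}.$$
In a neighborhood of $\Omega$, the risk equals the quadratic $\mu\|u\|^2+\mu(y_1+\alpha y_2)^2+\bar zy_1$. Consider the Gaussian run on this quadratic, driven by the same noise. Let $S$ consist of zeros, and let $S'$ have one sample equal to some $L'\in(0,L]$.

In the $y$-plane, use the orthonormal coordinates along $(1,\alpha)$ and $(-\alpha,1)$. They evolve independently of each other and of $u$. The first contracts by $\nu=1-2\eta\mu(1+\alpha^2)\in(0,1)$ per step. The second is a random walk with drift. The squared Mahalanobis distance between the two final Gaussians is
$$\gamma^2=\frac{L'^2}{n^2\sigma^2(1+\alpha^2)}\left[\frac{(\sum_{j<T}\nu^j)^2}{\sum_{j<T}\nu^{2j}}+\alpha^2T\right].$$
The ratio in brackets is at least $\sum_{j<T}\nu^j\ge c/(\mu\eta)$, because $\tau\ge3$. Choose the largest $L'\le L$ for which $\gamma^2\le c_2d/\tau$, where $c_2$ is a small absolute constant. Then (7) holds.

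**The Gaussian runs stay in $\Omega$.** At every time, $u_t$ is Gaussian with $\mathbb E\|u_t\|^2=R^2$ and covariance at most $s^2I$. By Gaussian concentration, $\|u_t\|\in[R/2,2R]$ except with probability $2e^{-cd}$.

Each of the two planar coordinates has standard deviation at most $\eta\sigma\sqrt T\le CR\sqrt{\tau/d}$. On $S$ its mean is zero. On $S'$ the absolute value of its mean increases with time, so it is at most $\gamma\eta\sigma\sqrt T\le R/4$ for small $c_2$. The coordinate therefore exceeds $R/2$ in absolute value with probability at most $2e^{-cd/\tau}$.

Since $d\ge C\iota\tau$, a union bound shows that each Gaussian run stays in $\Omega$ with probability at least $1-\delta$. On that event it coincides with the run on $f$. This proves property 3. ∎

### F Proof of Corollary 4.2

If $\phi>1$, take $f(w,z)=\frac\mu2\|w-w_0\|^2$. Since $\tau\ge3$, the expected excess risk is at least $d\eta\sigma^2/5\ge\mu^3/(5M^2)$.

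If $\phi\le1$, then $d\eta\sigma^2\le\mu^3/M^2\le L^2/\mu$, so the loss of Theorem 4.1 is admissible. Because $\Lambda\ge1$ and $d\ge\iota$, (7) and the bounds on $\tau$ give $\gamma\ge4\epsilon/\sqrt{\log(1/\delta)}$.

Let $P,P'$ be the two Gaussians, and let $O$ be the event $\log(dP/dP')\ge2\epsilon$. Under $P$, this logarithm has law $\mathcal N(\gamma^2/2,\gamma^2)$. Using $\Phi(-x)\ge ce^{-x^2}$ for $x\ge0$, and $\delta\le\epsilon^2$,
$$P(O)-e^\epsilon P'(O)\ge(1-e^{-\epsilon})\,\Phi(-2\epsilon/\gamma)\ge c\,\epsilon\,\delta^{1/4}\ge c\,\delta^{3/4}.$$
If the algorithm were $(\epsilon,2\delta)$-DP, property 3 would bound the left side by $2\delta+(1+e)\delta\le6\delta$. This is a contradiction once $\delta$ is below an absolute constant. ∎
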